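# MINIMAX BOUNDS FOR CONDITIONAL MODE PREDICTION FROM FUNCTIONAL DATA WITH AN ARBITRARY AND UNKNOWN MIXING RATE

Claude

*Autonomous unpublished manuscript*

We study prediction by the conditional mode at the last observed covariate of a stationary α-mixing sequence. The covariate lies in a totally bounded semi-metric space, the response is bounded, the mode function is Hölder of order $b$, and the conditional densities have a peak of order $\kappa\ge1$, with a known bound on its constant. For every bound $a(n)\to0$ on the mixing coefficients, however slow, we determine the minimax risk up to a factor $\log n$. The upper bound is attained by a predictor that uses neither $a$ nor $\kappa$. For spaces of curves with metric entropy of order $r^{-1/s}$, we obtain the exact rate under logarithmic mixing. In these spaces, the rate for independent data is attainable if and only if $a(n)=O((\log n)^{-sb(\kappa+1)})$. The main tool is a new deviation inequality for α-mixing cell frequencies that does not involve the number of cells.

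**Key words** : Functional data analysis; conditional mode; strong mixing; minimax rate; adaptive prediction.

**2020 Mathematics Subject Classification** : 62G05, 62G20, 62M20, 62R10, 60E15.

## 1. Introduction and Motivations

The conditional mode is a natural forecast when the law of the response is skewed or has several peaks. Its use for time series goes back to Collomb *et al.* [7]. For α-mixing functional covariates, kernel estimators were studied by Ferraty *et al.* [14], Dabo-Niang and Laksaci [8] and Ezzahrioui and Ould-Saïd [12]. Our starting point is the work of Bouanani *et al.* [2] on the asymptotic normality of the local linear estimator.

These works concern a nonrandom curve. They assume that the mixing coefficients decay at least polynomially, and they restrict the probability that two covariates fall in the same small ball. Recent work on functional regression has similar assumptions (Matsuoka and Torrent [20]). Results for ergodic data use instead conditions on small ball probabilities given the past (Bouzebda *et al.* [3]). A forecaster, however, evaluates the estimator at the last observed curve, which depends on the sample, and does not know the mixing rate. We ask how accurate such a forecast can be, and how much mixing it needs.

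Some neighbouring cases are understood. For independent data without covariates, optimal rates for the mode were found by Has'minskii [15] and Arias-Castro *et al.* [1]. For independent functional data, optimal regression rates are logarithmic (Mas [19], Meister [21]). Under absolute regularity, coupling reduces estimation to the independent case (Viennet [24]). Deb and Mukherjee [9] showed, under β- or ρ-mixing, that sufficiently complex learning problems keep their independent rates under slow polynomial decay.

Under α-mixing the usual tools fail when the decay is slow. For a partition into $M$ cells, variance bounds (see Rio [22]) and Bradley's coupling [4] multiply the mixing coefficient by a power of $M$. An optimal partition of a space of curves has a number of cells polynomial in $n$, so these tools require polynomial mixing. We prove an inequality in which the mixing coefficient is not multiplied by any function of $M$.

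From it we obtain, in the model of Section 3.1, upper and lower minimax bounds for every mixing rate. They differ by at most a factor of order $\log n$, and by a constant for typical spaces of curves under logarithmic mixing. For example, with Lipschitz curves, a Lipschitz mode function and a quadratic peak, dependence leaves the rate unchanged exactly when the mixing bound is $O((\log n)^{-3})$. The results concern the risk; no limit law is claimed.

Section 2 defines the predictor. Section 3 gives the assumptions, the main theorem and its reduction to four lemmas. The lemmas and corollaries are proved in Section 4.

## 2. Coarse-to-Fine Predictor Construction

Let $Z_i=(X_i,Y_i)$, $i\in\mathbb Z$, be strictly stationary with values in $\mathfrak F\times[0,1]$. Here $(\mathfrak F,d)$ is a totally bounded semi-metric space with its Borel σ-field; the triangle inequality holds, but distinct points may be at distance zero. Write $P$ for the law of $Z_0$, $\mu$ for the law of $X_0$, $f^x$ for the conditional density of $Y_0$ given $X_0=x$, and $\theta(x)$ for its mode. We observe $Z_1,\dots,Z_n$ and $X_{n+1}$, and the target is $\theta(X_{n+1})$.

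Let $N(r)$ be the largest number of points of $\mathfrak F$ with mutual distances greater than $r$. The nearest-point cells of such a set, with ties broken by index, form a partition $\pi(r)$ into $N(r)$ cells of diameter at most $2r$.

Fix $b\in(0,1]$ and a constant $K$. For $k\ge0$, put $h_k=2^{-k}$ and $\pi_k=\pi(h_k^{1/b})$. Let $\pi_k(x)$ be the cell containing $x$, and let $\mathcal J_k$ be the partition of $[0,1]$ into intervals of length $h_k$. With $L=\lceil n/2\rceil$, define the empirical laws of the sliding windows

$$P_u=\frac1L\sum_{i=u+1}^{u+L}\delta_{Z_i},\qquad u=0,\dots,L-1 .$$

Start from $\theta_{u,0}(x)=1/2$. For $k=1,\dots,k_n:=\lfloor\log_2n\rfloor$, consider the intervals $I\in\mathcal J_k$ whose midpoints lie within $3Kh_k$ of $\theta_{u,k-1}(x)$. Select the leftmost one that maximizes $P_u(\pi_k(x)\times I)$, and call its midpoint $\theta_{u,k}(x)$. The predictor is $\widehat\theta_n(X_{n+1})$, where

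$$\widehat\theta_n(x)=\frac1L\sum_{u=0}^{L-1}\theta_{u,k_n}(x).\tag{1}$$

Recursive localization of a mode is due to Robertson and Cryer [23], and our version is a conditional form of the one in [1]. It needs no stopping rule, because the steps taken after noise has become dominant are too short to do harm. Averaging over subsamples is also a known device (Bühlmann and Yu [6]). Here it handles the dependence between $X_{n+1}$ and the sample.

## 3. Main Result

### 3.1 *Assumptions and notations*

Let $\alpha(m)$ be the supremum of $|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|$ over $E\in\sigma(Z_i,i\le0)$ and $F\in\sigma(Z_i,i\ge m)$. Fix $\kappa\ge1$, $B\ge3$ and a nonincreasing sequence $a(m)\in[0,1]$ tending to zero. Let $\mathcal P(a)$ be the class of stationary processes satisfying the following conditions, for some Borel set $\mathfrak F_0$ with $\mu(\mathfrak F_0)=1$.

**(H1)** For all $x,z\in\mathfrak F_0$, $\ |\theta(x)-\theta(z)|\le d(x,z)^b$.

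**(H2)** For all $x\in\mathfrak F_0$ and $y\in[0,1]$,

$$\big(|y-\theta(x)|/B\big)^\kappa\le f^x(\theta(x))-f^x(y)\le\big(B|y-\theta(x)|\big)^\kappa .$$

**(H3)** For all $m\ge1$, $\ \alpha(m)\le a(m)$.

The minimax risk and the maximal risk of (1) are

$$R_n(a)=\inf_{T}\sup_{\mathcal P(a)}\mathbb E|T-\theta(X_{n+1})|^\kappa,\qquad 
\widehat R_n(a)=\sup_{\mathcal P(a)}\mathbb E|\widehat\theta_n(X_{n+1})-\theta(X_{n+1})|^\kappa ,$$

where $T$ ranges over the measurable functions of $(Z_1,\dots,Z_n,X_{n+1})$.

To describe the rate, put $\tau(u)=\min\{m\ge1:a(m)\le u\}$ and, for $0<w\le1$,

$$\Gamma(w)=\sup_{w^{\kappa+1}\le u\le w}u\,\tau(u),\qquad 
\Psi(w)=\frac{N(w^{1/b})\,\Gamma(w)}{w^{2\kappa+2}} .$$

The number $\Psi(w)$ plays the role of the sample size needed for accuracy $w$. For real $v\ge1$, let

$$w_v=\inf\{w\in(0,1]:\Psi(w)\le v\},\qquad \inf\emptyset=1 .$$

Clearly $\Gamma(w)\ge w$. For $w'\le w$, replacing $u$ by $uw'/w$ gives $\Gamma(w')\ge(w'/w)\Gamma(w)$, and hence

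$$\Psi(w')\ge(w/w')^{2\kappa+1}\Psi(w).\tag{2}$$

The letter $C$ denotes constants that depend only on $K$, $B$ and $\kappa$.

### 3.2 *Comments on the assumptions*

Assumption (H1) concerns the mode only, so the densities $f^x$ need not be continuous in $x$. A different Hölder constant can be absorbed into $d$. Assumption (H2) is a peak condition of the type used in [1], and $\kappa=2$ corresponds to the nondegenerate maximum considered in [2]. Lower secondary peaks are allowed. Under (H2), our loss is equivalent to the loss of height $f^x(\theta(x))-f^x(T)$, which is the excess modal risk of Feng *et al.* [13].

Any α-mixing process satisfies (H3) for some $a$, and $a=0$ gives independent data. There is no condition on small ball probabilities or on the joint law of two observations. To our knowledge, the following are the first minimax bounds for conditional mode prediction that cover every α-mixing rate.

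***Theorem* 1** — *Consider the class $\mathcal P(a)$ defined by (H1)-(H3), and let $K\ge5B^2$. For all $n\ge3$ and $\gamma\in(0,1)$,*

$$\frac13\Big(\frac{w_n}{24}\Big)^\kappa\le R_n(a)\le\widehat R_n(a)\le\frac C\gamma\,\big(w_{n^{1-\gamma}}\big)^\kappa .\tag{3}$$

*In particular, $\widehat R_n(a)\le C\,w_n^\kappa\log n$. Neither $C$ nor the predictor depends on $a$ or $\gamma$, and the predictor does not depend on $\kappa$.*

The next result applies, for instance, to a ball of $s$-Hölder curves on $[0,1]$ with the uniform distance (Kolmogorov and Tikhomirov [17]).

***Corollary* 2** — *In the setting of Theorem 1, suppose that $\log N(r)\asymp r^{-1/s}$ as $r\to0$, and put*

$$\rho_n=(\log n)^{-sb}+a(n)^{1/(\kappa+1)} .$$

*There are $c_1,c_2>0$ such that, for large $n$,*

$$c_1\rho_n^\kappa\le R_n(a)\le\widehat R_n(a)\le c_2\,\rho_{\lfloor\sqrt n\rfloor}^\kappa .\tag{4}$$

*Consequently:*

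*(i) $R_n(a)=O(R_n(0))$ if and only if $a(n)=O\big((\log n)^{-sb(\kappa+1)}\big)$.*

*(ii) If $a(n)\asymp(\log n)^{-p}$ with $p>0$, then*

$$R_n(a)\asymp\widehat R_n(a)\asymp(\log n)^{-\kappa\min\{sb,\;p/(\kappa+1)\}} .$$

*The upper bound in (4) also holds if every $\pi_k$ is replaced by one partition $\pi(r_n)$ with $r_n\asymp(\log n)^{-s}$ and $N(r_n)\le n^{1/8}$. The predictor then does not use $b$ either.*

In finite dimension, by contrast, every polynomial mixing rate has a cost, and the cost changes form where the coefficients cease to be summable.

***Corollary* 3** — *In the setting of Theorem 1, suppose that $N(r)\asymp r^{-D}$ and $a(m)=m^{-p}$ with $p>0$. Then $R_n(a)$ and $\widehat R_n(a)$ lie between constant multiples of $n^{-\kappa/\nu}$ and $n^{-\kappa/\nu}\log n$, where*

$$\nu=\begin{cases}D/b+2\kappa+1+1/p,&p\ge1,\\ D/b+(\kappa+1)(1+1/p),&p<1.\end{cases}$$

### 3.3 *Proof of Theorem 1*

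The upper bound rests on the following inequality, whose right-hand side does not contain $M$.

*Lemma* 4 — Let $(Z_i)$ be any stationary sequence, with mixing coefficients $\alpha(\cdot)$. Let $D_1,\dots,D_M$ be disjoint measurable sets of total probability at most $p$. Let $\Delta_j$ be the frequency of $D_j$ among $L$ consecutive observations, minus its probability. For every integer $m\ge1$ and all $t,\Lambda>0$,

$$\mathbb E\sum_{j=1}^M|\Delta_j|\mathbf 1_{\{|\Delta_j|>t\}}\le\frac{1}{\log(1+\Lambda)}\left(\frac{4\Lambda V}{Lt}+64\,\alpha(m)\log_2(2L)\right),\tag{5}$$

where $V=p+2\sum_{i=1}^{m-1}\min\{p,8\alpha(i)\}$.

With $\Lambda=L^\gamma$ the two logarithms cancel. For example, when $L\ge2$ and $0<\gamma<1$, the choice $t=(V/(ML^{1-\gamma}))^{1/2}$ gives

$$\mathbb E\sum_j|\Delta_j|\le\frac C\gamma\left(\alpha(m)+\sqrt{\frac{MV}{L^{1-\gamma}}}\right).$$

We first prove the upper bound for general partitions. Suppose that there are an integer $k_*\ge1$ and a number $N_*\ge1$ such that, with $h_*=h_{k_*}$,

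$$\#\pi_k\le N_*\quad\text{and}\quad\sup_{x,z\in A\cap\mathfrak F_0}|\theta(x)-\theta(z)|\le2h_k\qquad(1\le k\le k_*,\ A\in\pi_k),\tag{6}$$

$$N_*\,h_*^{-2\kappa-2}\,\Gamma(h_*)\le n^{1-\gamma}.\tag{7}$$

Since $\Gamma(h_*)\ge h_*$, condition (7) implies $k_*\le k_n$. We shall show that

$$\mathbb E|\widehat\theta_n(X_{n+1})-\theta(X_{n+1})|^\kappa\le C h_*^\kappa/\gamma .\tag{8}$$

Let $\mu'=L^{-1}\sum_{u=0}^{L-1}\delta_{X_{n+1-u}}$. Apply Jensen's inequality to (1), and shift the $u$th term by $u$ time units. By stationarity,

$$\mathbb E|\widehat\theta_n(X_{n+1})-\theta(X_{n+1})|^\kappa\le\mathbb E\int|\theta_{0,k_n}-\theta|^\kappa\,d\mu' .\tag{9}$$

For $1\le k\le k_*$, put $\eta_k=(h_*/h_k)^{\kappa+1/2}$. Call $A\in\pi_k$ *light* if $\mu(A)<\eta_k/N_*$. In every other cell fix a point $x_A\in\mathfrak F_0$, and let $\mathcal J_k(A)$ consist of the intervals of $\mathcal J_k$ whose midpoints lie within $(5K+2)h_k$ of $\theta(x_A)$. Call $A$ *bad* if it is light, or if

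$$|(P_0-P)(A\times I)|>\mu(A)h_k^{\kappa+1}\quad\text{for some }I\in\mathcal J_k(A).$$

Let $E_k$ be the union of the bad cells of $\pi_k$.

*Lemma* 5 — Under (H2), (6) and (7), every $x\in\mathfrak F_0$ satisfies

$$|\theta_{0,k_n}(x)-\theta(x)|^\kappa\le(4Kh_*)^\kappa+\sum_{k=1}^{k_*}(8Kh_k)^\kappa\mathbf 1_{E_k}(x).$$

*Lemma* 6 — Under (H2), (H3), (6) and (7), we have $\mathbb E\mu'(E_k)\le C\eta_k/\gamma$ for $1\le k\le k_*$.

Since $\sum_{k\le k_*}h_k^\kappa\eta_k=h_*^\kappa\sum_{k\le k_*}(h_*/h_k)^{1/2}\le4h_*^\kappa$, these two lemmas and (9) give (8).

Now let $w=w_{n^{1-\gamma}}$. If $w\ge1/2$, the upper bound in (3) holds because the loss is at most one. Otherwise choose a dyadic $h_*\in(w,2w]$ and put $N_*=N(h_*^{1/b})$. Then (6) follows from (H1), and (7) follows from (2). So (8) gives the upper bound.

For the last assertion of the theorem, take $\gamma=1/\log n$ and note that (2) implies $w_{n/e}\le2w_n$.

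The lower bound follows by letting $w\uparrow w_n$ in the next lemma.

*Lemma* 7 — Let $0<w\le1$ and $\Psi(w)>n$. For every predictor $T$, some process in $\mathcal P(a)$ satisfies

$$\mathbb P\big(|T-\theta(X_{n+1})|\ge w/24\big)\ge1/3 .$$

The process can be chosen so that its absolute regularity coefficients are also bounded by $a$. □

## 4. Appendix

We use two known facts.

**(F1)** Let $U,W$ be bounded random vectors in a separable real Hilbert space, measurable with respect to two σ-fields whose strong mixing coefficient is at most $\alpha$. Then

$$|\mathbb E\langle U,W\rangle-\langle\mathbb EU,\mathbb EW\rangle|\le8\alpha\|U\|_\infty\|W\|_\infty .$$

Up to the constant, this is the inequality of Dehling and Philipp [10]. For simple $U,W$, it follows from the scalar bound $|\mathrm{cov}(\xi,\xi')|\le4\alpha\|\xi\|_\infty\|\xi'\|_\infty$ and Grothendieck's inequality, whose constant is less than 2 (Krivine [18]). The general case follows by approximation.

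**(F2)** The pair formed by a sequence and an independent copy of it has mixing coefficients at most $2\alpha(m)$ (Bradley [5], Theorem 5.1).

PROOF OF LEMMA 4 : We halve the sample repeatedly, as in Ibragimov's treatment of variances under ρ-mixing [16]. In place of the square we use Bennett's function

$$g(x)=(\sigma+|x|)\log(1+|x|/\sigma)-|x|,\qquad \sigma=\frac{Lt}{2\Lambda}.$$

It is even and convex, with $g(0)=g'(0)=0$ and $g''(x)=1/(\sigma+|x|)$. Since $g''\le1/\sigma$ and $g'$ is concave on $[0,\infty)$,

$$\frac{|x|}2\log\Big(1+\frac{|x|}\sigma\Big)\le g(x)\le\frac{x^2}{2\sigma}.\tag{10}$$

*Claim* 1 : There is an odd continuous map $\varphi:\mathbb R\to L^2(0,\infty)$ with $\|\varphi(x)\|^2\le2|x|$ such that

$$g(x+y)\le g(x)+g(y)+\langle\varphi(x),\varphi(y)\rangle\qquad\text{for all }x,y\in\mathbb R.$$

PROOF OF CLAIM 1 : Set

$$\varphi(x)(r)=\mathrm{sgn}(x)\,e^{-\sigma r/2}\,\frac{1-e^{-r|x|}}{r}.$$

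Then $\|\varphi(x)\|^2\le\int_0^\infty\min(|x|,1/r)^2dr=2|x|$. By Fubini's theorem,

$$\langle\varphi(x),\varphi(y)\rangle=\mathrm{sgn}(xy)\int_0^{|x|}\!\!\int_0^{|y|}\frac{dv\,du}{\sigma+u+v}.$$

On the other hand,

$$g(x+y)-g(x)-g(y)=\int_0^x\!\!\int_0^y g''(u+v)\,dv\,du .$$

If $xy\ge0$, the two expressions coincide. If $xy<0$, the second equals $-\int_0^{|x|}\int_0^{|y|}(\sigma+|u-v|)^{-1}dv\,du$. This is at most the first, because $|u-v|\le u+v$. The claim is proved.

For $x\in\mathbb R^M$, put $G(x)=\sum_jg(x_j)$ and $\Phi(x)=(\varphi(x_j))_{j\le M}$. The map $\Phi$ is odd, $\|\Phi(x)\|^2\le2\|x\|_1$, and

$$G(x+y)\le G(x)+G(y)+\langle\Phi(x),\Phi(y)\rangle.\tag{11}$$

Let $\xi_i=(\mathbf 1_{D_j}(Z_i))_{j\le M}$, and let $(\xi_i')$ be an independent copy of this sequence. For $Q\subset\{1,\dots,L\}$, write $S_Q=\sum_{i\in Q}(\xi_i-\xi_i')$. The law of $S_Q$ is symmetric and $\|S_Q\|_1\le2|Q|$. Therefore

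$$\mathbb E\Phi(S_Q)=0,\qquad\|\Phi(S_Q)\|\le2|Q|^{1/2}.\tag{12}$$

Divide $\{1,\dots,L\}$ into consecutive blocks of length $m$, the last possibly shorter. Let $Q_1$ and $Q_2$ be the unions of the odd-numbered and even-numbered blocks.

*Claim* 2 :

$$\mathbb EG(S_{Q_1})+\mathbb EG(S_{Q_2})\le\frac{LV}{\sigma}+32L\,\alpha(m)\log_2(2L).$$

PROOF OF CLAIM 2 : Put $c_j(i)=\mathrm{cov}(\xi_{0,j},\xi_{i,j})$. As $|c_j(i)|\le\mathbb P(Z_0\in D_j)$, we have $\sum_j|c_j(i)|\le p$. For $i\ge1$, apply (F1) to the vectors $(\mathrm{sgn}(c_j(i))\,\xi_{0,j})_j$ and $\xi_i$, whose Euclidean norms are at most one. This gives $\sum_j|c_j(i)|\le8\alpha(i)$. Hence, by (10), a single block $Q$ satisfies

$$\mathbb EG(S_Q)\le\frac{\mathbb E\|S_Q\|_2^2}{2\sigma}\le\frac{|Q|V}{\sigma}.\tag{13}$$

Next let $Q$ be a union of at least two blocks of the same parity. Split it into an earlier group of blocks $Q'$ and a later group $Q''$, whose numbers of blocks differ by at most one. A full block separates the two groups. By (11), (12), (F1) and (F2),

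$$\mathbb EG(S_Q)-\mathbb EG(S_{Q'})-\mathbb EG(S_{Q''})\le16\alpha(m)\cdot4\sqrt{|Q'||Q''|}\le32\,\alpha(m)|Q| .\tag{14}$$

Starting from $Q_1$ and $Q_2$, repeat this splitting until only single blocks remain. There are at most $\log_2(2L)$ generations. In each generation the sets being split are disjoint, so their sizes add up to at most $L$. Summing (14) and then using (13) proves the claim.

Finally, $L\Delta=\mathbb E[S_{Q_1}+S_{Q_2}\mid(\xi_i)]$. By Jensen's inequality and the convexity of $G$,

$$\mathbb EG(L\Delta/2)\le\tfrac12\big(\mathbb EG(S_{Q_1})+\mathbb EG(S_{Q_2})\big).$$

If $|\Delta_j|>t$, then (10) gives $g(L\Delta_j/2)\ge\frac14L|\Delta_j|\log(1+\Lambda)$. Together with Claim 2 and the value of $\sigma$, this yields (5). □

PROOF OF LEMMA 5 : We show by induction on $k\le k_*$ that

$$x\notin E_1\cup\dots\cup E_k\quad\Longrightarrow\quad|\theta_{0,k}(x)-\theta(x)|\le Kh_k.\tag{15}$$

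This is clear for $k=0$. For the induction step, write $h=h_k$ and $A=\pi_k(x)$. We know that $|\theta_{0,k-1}(x)-\theta(x)|\le2Kh$. So the interval $I^*\in\mathcal J_k$ containing $\theta(x)$ is a candidate at step $k$. Every candidate has its midpoint within $5Kh$ of $\theta(x)$, and hence belongs to $\mathcal J_k(A)$ by (6).

Let $I$ be a candidate whose midpoint is farther than $Kh$ from $\theta(x)$. For $z\in A\cap\mathfrak F_0$, $y\in I$ and $y^*\in I^*$, condition (6) gives

$$|y-\theta(z)|\ge(K-3)h,\qquad|y^*-\theta(z)|\le3h .$$

Since $(K-3)/B\ge3B+3$ and $\kappa\ge1$, assumption (H2) implies

$$f^z(y^*)-f^z(y)\ge\big((3B+3)^\kappa-(3B)^\kappa\big)h^\kappa\ge3h^\kappa .$$

Integrating, we get $P(A\times I^*)-P(A\times I)\ge3\mu(A)h^{\kappa+1}$. As $A$ is not bad, $P_0(A\times I^*)>P_0(A\times I)$. Thus $I$ is not selected, which proves (15).

The steps after step $k$ move the estimate by at most $\sum_{j>k}3Kh_j\le3Kh_k$. If $x$ lies in none of $E_1,\dots,E_{k_*}$, the final error is therefore at most $4Kh_*$. If $k$ is the first index with $x\in E_k$, it is at most $4Kh_{k-1}=8Kh_k$. □

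PROOF OF LEMMA 6 : A density on $[0,1]$ takes a value at most one, so (H2) gives $f^x\le1+B^\kappa$. Put $c_0=11K(1+B^\kappa)$.

*Claim* 3 : Let $h\in[h_*,1]$, and let the disjoint sets $D_j$ have total probability at most $c_0h$. For any $L$ consecutive observations and any $t>0$,

$$\mathbb E\sum_j|\Delta_j|\mathbf 1_{\{|\Delta_j|>t\}}\le\frac C\gamma\left(\frac{h\,h_*^{2\kappa+1}}{N_*t}+h_*^{\kappa+1}\right).\tag{16}$$

PROOF OF CLAIM 3 : Apply Lemma 4 with $p=c_0h$, $\Lambda=n^\gamma$ and $m=\tau(h_*^{\kappa+1})$. Then $\alpha(m)\le h_*^{\kappa+1}$, and $m\le\Gamma(h_*)h_*^{-\kappa-1}\le n$ by (7).

For $1\le i<m$ we have $a(i)>h_*^{\kappa+1}$. Every $u$ with $h_*^{\kappa+1}\le u<\min\{h_*,a(i)\}$ satisfies $\tau(u)>i$, so that $u\le\Gamma(h_*)/i$. Hence $\min\{h_*,a(i)\}\le\Gamma(h_*)/i$. Since also $h_*\le\Gamma(h_*)$,

$$V\le C\frac h{h_*}\Gamma(h_*)\log n\le C\,\frac{h\,h_*^{2\kappa+1}}{N_*}\,n^{1-\gamma}\log n ,$$

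where the second step uses (7). Substitute this in (5), and use $L\ge n/2$ and $\log(1+\Lambda)\ge\gamma\log n$. This proves (16).

Now fix $k$, and write $h=h_k$ and $\eta=\eta_k$. The light cells have total $\mu$-measure at most $\eta$. Consider the sets $A\times I$ with $A$ not light and $I\in\mathcal J_k(A)$. Each $\mathcal J_k(A)$ has at most $11K$ elements, so these sets have total probability at most $c_0h$.

Take $t=\eta h^{\kappa+1}/N_*$. Each bad cell $A$ that is not light contributes a deviation larger than $\mu(A)h^{\kappa+1}\ge t$. By (16),

$$\mathbb E\mu(E_k)\le\eta+\frac C\gamma\left(\frac{(h_*/h)^{2\kappa+1}}{\eta}+(h_*/h)^{\kappa+1}\right)\le\frac{C\eta}\gamma .\tag{17}$$

Next apply Claim 3, with $1$ in place of $h$, to the sets $A\times[0,1]$, $A\in\pi_k$, and to the window defining $\mu'$. Take $t=\eta/N_*$. Since $\eta\ge h_*^{\kappa+1/2}$,

$$\mathbb E\sum_{A\in\pi_k}|\mu'(A)-\mu(A)|\le\eta+\frac C\gamma\left(\frac{h_*^{2\kappa+1}}\eta+h_*^{\kappa+1}\right)\le\frac{C\eta}\gamma .\tag{18}$$

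The inequality $\mu'(E_k)\le\mu(E_k)+\sum_{A\in\pi_k}|\mu'(A)-\mu(A)|$ holds on every sample path, whatever the dependence between $\mu'$ and $E_k$. The lemma follows from (17) and (18). □

PROOF OF LEMMA 7 : We use Assouad's hypercube method, and place all the information about the mode in rare runs of repeated observations. Long holding times are a classical source of extremal mixing examples (see Doukhan *et al.* [11]).

Put $N=N(w^{1/b})$, and choose $x_1,\dots,x_N$ with mutual distances greater than $w^{1/b}$. Since $\Psi(w)>n$, there is $u\in[w^{\kappa+1},w]$ such that, with $\tau=\tau(u)$,

$$n\,w^{2\kappa+2}\le Nu\tau .\tag{19}$$

Set $\delta=w/24$ and $\varepsilon=u/24$, so that $\varepsilon\le\delta\le1/24$.

*The densities.* Write $z=y-1/2$ and define

$$\psi_\pm(y)=\big(\delta^\kappa+|z|^\kappa-(3|z\mp\delta|)^\kappa\big)_+ .$$

If $|z\mp\delta|\ge\delta$, then $|z|\le2|z\mp\delta|$, and $\psi_\pm(y)=0$ because $1+2^\kappa\le3^\kappa$. So each of the two functions is supported in one half of $J=[\frac12-2\delta,\frac12+2\delta]$, and is bounded by $(3\delta)^\kappa$. Their common integral $v$ satisfies $v\le2\delta(3\delta)^\kappa\le\varepsilon/4$.

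Let $f_0(y)=c-|z|^\kappa$, with $c$ chosen so that $f_\pm=f_0+\psi_\pm$ integrate to one. Then $c\ge1-v$, so $f_0\ge1/4$. The density $f_\pm$ has its mode at $\theta_\pm=\frac12\pm\delta$, and

$$f_\pm(\theta_\pm)-f_\pm(y)=\min\big\{\delta^\kappa+|z|^\kappa,\ (3|y-\theta_\pm|)^\kappa\big\}.$$

This lies between $(|y-\theta_\pm|/2)^\kappa$ and $(3|y-\theta_\pm|)^\kappa$, so (H2) holds.

Write $f_\pm=(1-\varepsilon)p_0+\varepsilon p_\pm$, where

$$\varepsilon p_\pm=\psi_\pm+\frac{\varepsilon-v}{4\delta}\mathbf 1_J,\qquad(1-\varepsilon)p_0=f_0-\frac{\varepsilon-v}{4\delta}\mathbf 1_J .$$

The functions $p_0,p_+,p_-$ are probability densities, and $p_\pm\ge1/(8\delta)$ on $J$. Bounding the Kullback-Leibler divergence by the $\chi^2$-divergence gives

$$\mathrm{KL}(p_+,p_-)\le32\,\delta^2(3\delta)^{2\kappa}/\varepsilon^2 .\tag{20}$$

*The processes.* Define $q$ by $1-(1-q)^\tau=\varepsilon$. Then $q\tau\le-\log(1-\varepsilon)\le2\varepsilon$. Given $\omega\in\{-,+\}^N$, generate the following variables independently at each time $l\in\mathbb Z$.

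- A background pair $(X_l^\circ,Y_l^\circ)$, with $X_l^\circ$ uniform on $\{x_1,\dots,x_N\}$ and $Y_l^\circ$ independent of it with density $p_0$.
- An independent flag, which is raised with probability $q$.
- If the flag is raised, a run value. Its covariate is uniform on $\{x_1,\dots,x_N\}$, and its response has density $p_{\omega_j}$ when the covariate is $x_j$.

Let $Z_i$ be the run value of the latest flag raised in $(i-\tau,i]$. If there is no such flag, let $Z_i=(X_i^\circ,Y_i^\circ)$. This process is stationary and has $f^{x_j}=f_{\omega_j}$. Assumption (H1) holds because $2\delta\le w$.

For $m\ge\tau$, the sequences $(Z_i)_{i\le0}$ and $(Z_i)_{i\ge m}$ are independent. For $m<\tau$, define a modified future by ignoring all flags at times $l\le0$. It is independent of the past, and it differs from the true future with probability at most $\varepsilon$. The joint law of past and future is therefore within total variation distance $2\varepsilon$ of the product of its marginals. Since $2\varepsilon\le u<a(m)$, the absolute regularity coefficients are bounded by $a$, and (H3) follows.

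*The testing bound.* The sample $Z_1,\dots,Z_n$ is a function of the variables generated at fewer than $n+\tau$ times. Suppose that $\omega$ and $\omega'$ differ only in that $\omega_j=+$ and $\omega_j'=-$. By (20), the divergence between the two laws of the sample is at most

$$\frac{(n+\tau)q}{N}\cdot\frac{32\delta^2(3\delta)^{2\kappa}}{\varepsilon^2}\le\frac{64}{24\cdot8^{2\kappa}}\cdot\frac{(n+\tau)w^{2\kappa+2}}{Nu\tau}\le\frac1{12}.$$

The last step uses (19) and $w^{2\kappa+2}\le u$. By Pinsker's inequality, the total variation distance is at most $1/4$.

The two possible values of $\theta(x_j)$ are $2\delta$ apart. Hence, on average over $\omega_j$, the value $T(Z_1,\dots,Z_n,x_j)$ misses $\theta(x_j)$ by at least $\delta$ with probability at least $3/8$. The variable $X_{n+1}^\circ$ is uniform and independent of the sample, and $\mathbb P(X_{n+1}\ne X_{n+1}^\circ)\le\varepsilon$. Averaging over $j$ and $\omega$ gives

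$$\max_\omega\mathbb P_\omega\big(|T-\theta(X_{n+1})|\ge\delta\big)\ge\frac38-\frac1{24}=\frac13 .\qquad\Box$$

PROOF OF COROLLARY 2 : If $\Psi(w)\le n$, then $N(w^{1/b})\le n$ and $\tau(w^{\kappa+1})\le n$. For large $n$, the first inequality forces $w\ge c(\log n)^{-sb}$ for some $c>0$. The second forces $w^{\kappa+1}\ge a(n)$. The lower bound in (4) now follows from Theorem 1.

For the upper bound, choose $r_n\asymp(\log n)^{-s}$ with $N(r_n)\le n^{1/8}$. Put

$$w=r_n^b+a(\lfloor\sqrt n\rfloor)^{1/(\kappa+1)},$$

and take a dyadic $h_*\in[w,2w)$. For large $n$ we have $h_*\le1/2$. Condition (6) holds with $N_*=n^{1/8}$, both for the original partitions and for the single partition $\pi(r_n)$. Moreover $\Gamma(h_*)\le h_*\tau(h_*^{\kappa+1})\le h_*\sqrt n$, so that

$$N_*h_*^{-2\kappa-2}\Gamma(h_*)\le n^{5/8}h_*^{-2\kappa-1}\le n^{3/4}$$

for large $n$. Thus (8) applies with $\gamma=1/4$ and proves the upper bound.

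Taking $a=0$ in (4) gives $R_n(0)\asymp(\log n)^{-sb\kappa}$. Assertions (i) and (ii) follow from (4), since $\log\lfloor\sqrt n\rfloor\asymp\log n$. □

PROOF OF COROLLARY 3 : Here $u\tau(u)\asymp u^{1-1/p}$ for $0<u\le1$. Hence $\Gamma(w)\asymp w^{1-1/p}$ if $p\ge1$, and $\Gamma(w)\asymp w^{(\kappa+1)(1-1/p)}$ if $p<1$. In both cases $\Psi(w)\asymp w^{-\nu}$. So $w_n\asymp n^{-1/\nu}$, and Theorem 1 applies. □
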